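\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}

\title{Rounding Unweighted Chains in Barter Exchanges\\ Loses Only $O(\sqrt{K}\log K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kidney exchange arranges transplants in cycles of length at most $L$ and in altruist-initiated chains of length at most $K$. Typically $L$ is a small constant and $K$ is much larger. Branch-and-price solvers rely on a linear program with one column per cycle or chain, and pricing the chains is NP-complete. We ask how close a solution of this program brings us to clearing the market. Set packing methods lose a factor linear in $K$. We prove that, when the objective is the number of transplants, every fractional solution can be rounded in randomized polynomial time while losing a factor of $O(L+\sqrt K\log K)$ in expectation. This gives an approximation algorithm with that ratio and running time $2^{O(K)}n^{O(1)}$ on $n$ vertices. It also bounds the integrality gap by $O(L+n^{1/3}\log^{2/3}n)$ when chains are uncapped. The rounding extends to arbitrary nonnegative cycle weights and to chain weights given by a nondecreasing concave function of length, but not to arbitrary edge weights.
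\end{abstract}

\end{frontmatter}

\section{Introduction}

A barter exchange lets its participants trade goods without using money. The most prominent example is kidney exchange, in which patients swap donors with whom they are medically incompatible~\cite{Roth04}. An instance is a directed \emph{compatibility graph} $G=(V,E)$ on $n$ vertices, with $V=P\cup A$. The vertices of $P$ are patient-donor pairs and those of $A$ are altruistic donors. An edge is a possible transplant, and no edge enters $A$. A \emph{chain} is a simple path that starts in $A$. The length $|c|$ of a cycle or chain $c$ is its number of edges.

The \emph{clearing problem} asks for vertex-disjoint cycles of length at most $L$ and chains of length at most $K$ that maximize the number of transplants, that is, the total length. It is NP-hard for each fixed $L\ge3$~\cite{Abraham07}. The operations in a cycle take place simultaneously, so $L$ is small. Chains have no such requirement, and $K$ may be large.

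Branch and price attacks the problem through a linear program with a column for every cycle and chain~\cite{Abraham07}. Plaut, Dickerson and Sandholm~\cite{Plaut16} proved that deciding whether some chain has positive price is NP-complete, which invalidated two earlier pricing algorithms. One response has been to avoid chain columns. Dickerson \emph{et al.}~\cite{Dickerson16} do so with position-indexed variables, at the cost of a relaxation that can be weaker by an unbounded factor. Another has been to price chains despite the hardness. Pansart \emph{et al.}~\cite{Pansart22} take this approach and observe very small gaps in experiments. What does solving the hard pricing problem guarantee in the worst case?

The best published answers we know of treat cycles and chains as arbitrary sets of size at most $k=\max\{L,K+1\}$; see Bir\'o \emph{et al.}~\cite{Biro09} and Jia \emph{et al.}~\cite{Jia17} for this approach. It bounds the integrality gap by $k-1+1/k$~\cite{Furedi93}. With recent work on weighted set packing, it gives approximation ratio $(1/4+o(1))k$ for fixed $k$~\cite{SetPacking26}. It cannot give much more, since $k$-set packing is NP-hard to approximate within $\Omega(k/\log k)$~\cite{Hazan06}.

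In this paper, we reduce the dependence on the chain cap from linear to $O(\sqrt K\log K)$, both for the integrality gap and for the approximation ratio. The algorithm is randomized, and pricing is its only step that is not polynomial in $K$ and $n$. The analysis uses sampling followed by alteration, as in Bansal \emph{et al.}~\cite{Bansal12}, together with classical facts about disjoint paths. The main new ingredient is an inequality across length scales. It locates pieces of fractional chains that have few conflicts and can still be reached from the altruists.

\section{The rounding problem in kidney exchange}

A \emph{packing} is a set of vertex-disjoint cycles and chains that obey the caps. A \emph{fractional packing} gives each permitted cycle or chain $c$ a \emph{mass} $x_c\ge0$, subject to
\begin{equation}\label{eq:lp}
\sum_{c\ni v}x_c\le1\qquad\text{for all }v\in V.
\end{equation}
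Its value is $\sum_c w_cx_c$, where $w_c=|c|$ unless stated otherwise. The \emph{integrality gap} is the ratio of the best fractional value to the value $\OPT$ of the best packing. In the \emph{rounding problem}, we are given the list of nonzero entries of $x$ and must find a packing of comparable value. Logarithms are to base $2$.

Call $T\subseteq P$ \emph{linkable} if there are $|T|$ vertex-disjoint paths from $A$, of any lengths, with one ending at each vertex of $T$. A maximum flow computation tests this and finds the paths. We use two classical results.
\begin{itemize}
\item \emph{Menger's theorem.} The maximum number of vertex-disjoint paths from $A$ to a set $B$ equals the minimum size of a vertex set meeting all paths from $A$ to $B$.
\item \emph{Perfect's theorem}~\cite{Perfect68}. The linkable sets are the independent sets of a matroid.
\end{itemize}

\section{Counterexample to two natural rounding methods}

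The usual way to round a set packing program is to select columns from the support of $x$. For chains, one might also select prefixes of those columns. Both methods can lose a factor that is nearly linear in $K$.

Let $K=2^s-1$. Create an altruist $a_i$ for each $i\in\{0,\dots,K\}$, and a pair $p_{\{i,j\}}$ for each two distinct indices $i,j$. Writing $\oplus$ for bitwise exclusive or, let $G$ be the union of the chains
\[
c_i=(a_i,\;p_{\{i,i\oplus1\}},\;p_{\{i,i\oplus2\}},\;\dots,\;p_{\{i,i\oplus K\}}).
\]
Giving each $c_i$ mass $1/2$ saturates every pair, for an optimal value of $K(K+1)/2$. Any two of these chains intersect, so selecting columns gives only $K$ transplants.

Now consider disjoint prefixes. The chains $c_i$ and $c_j$ meet at position $i\oplus j$ of both. Among the $2^r$ indices that differ only in their last $r$ bits, at most one therefore has a prefix of length $2^r$ or more. The prefixes with lengths in $[2^r,2^{r+1})$ contribute less than $2(K+1)$, so the total is $O(K\log K)$.

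Nevertheless, a packing covers every pair. Arrange the pairs in layers according to $i\oplus j$. The edges between consecutive layers form a regular bipartite graph, which has a perfect matching. These matchings form disjoint paths, and each path can be preceded by its own altruist. Good rounding must thus splice different columns together.

\section{Main result}

We first treat chains of one common length. Cycles and mixed lengths are added afterward.

\begin{theorem}\label{thm:main}
Let $K$ be a power of $4$. Let $x$ be a fractional packing of total mass $m$ that consists of chains of length exactly $K$. A randomized algorithm, polynomial in the size of $G$ and $x$, finds vertex-disjoint chains of length at most $K$ with expected total length at least
\[
\frac{m\sqrt K}{10^6\log(2K)}.
\]
\end{theorem}

The first edges of the chains form a fractional bipartite matching of size $m$. A maximum matching from $A$ to $P$ thus gives at least $m$ transplants, which settles the case $K<4^7$. Assume from now on that $K\ge4^7$, and set
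\[
\ell=32\sqrt K,\qquad D=2\ell.
\]
Note that $2D\le K$. The \emph{scales} are the powers of two from $\ell$ to $K$. Let $q\le\log K$ be their number.

For a scale $k$, divide the $K$ pairs on each chain $c$ of $x$ into consecutive blocks of $k$ vertices, called \emph{$k$-windows}. A window $S$ of $c$ has mass $x_S=x_c$. Windows of different chains count as different objects, so the $k$-windows have total mass $mK/k$. Unless $S$ is the first $k$-window of its chain, it has a \emph{predecessor} $S^-$, the $k$-window just before it.

For $U\subseteq V$, let $d_k(U)$ be the total mass of the $k$-windows that meet $U$. Then
\begin{equation}\label{eq:degree}
d_k(U)\le|U\cap P|,\qquad\text{and}\qquad d_{2k}(U)\le d_k(U)\ \text{ if }k<K.
\end{equation}
The first bound follows from~\eqref{eq:lp}. The second holds because a $2k$-window that meets $U$ has a half that meets $U$.

Suppose that $k$-windows are selected independently, each $S$ with probability at most $x_S/D$. By~\eqref{eq:lp}, a given vertex lies in at least two selected windows with probability at most $1/(2D^2)$. Hence every fixed set $U$ with $|U|\le K$ satisfies
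\begin{equation}\label{eq:crowd}
\Pr[\text{some vertex of $U$ lies in two selected windows}]\le\frac{K}{2D^2}<\frac1{10}.
\end{equation}

Sampling easily finds many disjoint $\ell$-windows. The difficulty is to attach them to altruists, since a path to the start of a window may first pass through that window many times. We therefore look for a window $S$ that the sample misses although it hits $S^-$. A path can then enter $S^-$ from the sample and continue into $S$. To measure how likely this is, let $\varphi(t)=\max\{0,1-t/D\}$. For a $k$-window $S$, define
\[
\Delta(S)=
\begin{cases}
\varphi(d_k(S)) & \text{if $S$ is a first window,}\\
\varphi(d_k(S))-\varphi(d_k(S^-\cup S)) & \text{otherwise.}
\end{cases}
\]
Thus $0\le\Delta(S)\le1$. These numbers may be small at any one scale, but not at all scales together.

\begin{lemma}\label{lem:scales}
For every chain $c$ of $x$,
\[
\sum_{\text{scales }k}\;k\sum_{\text{$k$-windows $S$ of $c$}}\Delta(S)\;\ge\;K/4.
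\]
\end{lemma}

\begin{proof}
Put $F_k=k\sum_S\varphi(d_k(S))$ and $\Gamma_k=k\sum_S\Delta(S)$, where both sums run over the $k$-windows of $c$.

Fix a scale $k<K$, and let $S_1,\dots,S_{K/k}$ be these windows in order. Write $f_i=\varphi(d_k(S_i))$ and $\Delta_i=\Delta(S_i)$. For $i\ge2$, write $g_i=\varphi(d_k(S_{i-1}\cup S_i))$, so that $f_i=g_i+\Delta_i$ and $g_i\le f_{i-1}$. Then
\[
f_1=\Delta_1,\qquad f_{2j}=g_{2j}+\Delta_{2j},\qquad f_{2j+1}\le g_{2j}+\Delta_{2j}+\Delta_{2j+1}.
\]
Summing gives $\sum_if_i\le2\sum_jg_{2j}+2\sum_i\Delta_i$. The sets $S_{2j-1}\cup S_{2j}$ are the $2k$-windows of $c$, and~\eqref{eq:degree} gives $g_{2j}\le\varphi(d_{2k}(S_{2j-1}\cup S_{2j}))$. Therefore
\[
F_k\le F_{2k}+2\Gamma_k.
\]
At the top scale, $F_K=\Gamma_K$. At the bottom scale, every window has $d_\ell(S)\le\ell=D/2$, so $F_\ell\ge K/2$. Adding the inequalities yields $K/2\le2\sum_k\Gamma_k$.
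\end{proof}

A \emph{trial} at scale $k$ samples each $k$-window $S$ independently with probability $x_S/D$. A sampled window is a \emph{hub} if none of its vertices lies in two other sampled windows. Each vertex thus lies in at most two hubs of a trial. A $k$-window $S$ is a \emph{candidate} of the trial if
\begin{enumerate}
\item[(i)] $d_k(S)<D$,
\item[(ii)] $S$ meets no sampled window, and
\item[(iii)] $S$ is a first window, or $S^-$ meets a hub.
\end{enumerate}

\begin{lemma}\label{lem:candidate}
In a trial at scale $k$, each $k$-window $S$ is a candidate with probability at least $\Delta(S)/16$.
\end{lemma}

\begin{proof}
We may assume $\Delta(S)>0$, which implies (i). Since $1-z\ge4^{-z}$ for $0\le z\le1/2$, event (ii) has probability at least $4^{-d_k(S)/D}\ge1/4$. This suffices for a first window.

Otherwise, consider the $k$-windows that meet $S^-$ but not $S$. Their total mass is $d_k(S^-\cup S)-d_k(S)\ge D\Delta(S)$. Independently of (ii), at least one of them is sampled with probability at least $1-e^{-\Delta(S)}\ge\Delta(S)/2$.

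Put these windows in a fixed order. Condition on (ii), and on $H$ being the first of them that is sampled. Apart from $H$ itself, the conditioning only forces certain windows to be unsampled. Thus~\eqref{eq:crowd} applies to the other windows with $U=H$, and $H$ is a hub with probability at least $1/2$. Multiplying the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm builds two packings and returns the better one.

\medskip\noindent\emph{Step 1: Run the trials.}
At each scale $k$, run $n_k=\lceil k/(\ell q)\rceil$ trials. All trials are independent. This choice gives
\begin{equation}\label{eq:trials}
\frac{k}{n_k}\le\ell q
\qquad\text{and}\qquad
\sum_k\frac{n_k}{k}\le\sum_k\Bigl(\frac1k+\frac1{\ell q}\Bigr)\le\frac3\ell.
\end{equation}
Candidates and hubs of different trials are treated as different objects. Give a candidate $S$ at scale $k$ the \emph{credit} $x_Sk/n_k$, and let $x_cY_c$ be the total credit of all candidates on chain $c$. The two lemmas give $\E[Y_c]\ge K/64$.

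The variable $Y_c/K$ is a sum of independent variables $Y_{c,\tau}\in[0,1]$, one for each trial $\tau$. Since $\min\{1,\sum_\tau Y_{c,\tau}\}\ge1-\prod_\tau(1-Y_{c,\tau})$, we obtain
\begin{equation}\label{eq:credit}
\E[\min\{Y_c,K\}]\ge K\bigl(1-e^{-1/64}\bigr)\ge K/65.
\end{equation}

\medskip\noindent\emph{Step 2: Form groups along the hubs.}
Assign each candidate $S$ that is not a first window to one hub of its trial that meets $S^-$. Choose a common vertex of that hub and $S^-$, and call it the \emph{port} of $S$.

We maintain one linkable set $T$ of \emph{terminals}, initially empty and shared by all trials. Process the hubs one at a time. For each hub, scan its assigned candidates in the order of their ports along the hub, breaking ties arbitrarily. Start with no open group, and handle each candidate $S$ as follows.
\begin{itemize}
\item If a group is open, add $S$ to it.
\item Otherwise, let $v$ be the port of $S$. If $v\notin T$ and $T\cup\{v\}$ is linkable, add $v$ to $T$ and open the group $\{S\}$ with terminal $v$. If not, discard $S$.
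\end{itemize}
Close the open group as soon as its mass reaches $D$, or when the scan of the hub ends. Every group has mass less than $D+1\le2D$.

The \emph{span} of a group is the part of its hub from its terminal to its last port. The terminals on a hub are distinct, and each span ends no later than the next terminal of that hub. Hence a vertex lies in at most two spans of a hub, and in at most four spans of a trial.

On each hub, all groups but the last have mass at least $D$. A trial at scale $k$ has at most $mK/(kD)$ groups of such mass, and at most $mK/(kD)$ hubs in expectation. By~\eqref{eq:trials}, the final set $T$ satisfies
\[
\E[|T|]\le\sum_kn_k\,\frac{2mK}{kD}\le\frac{6mK}{\ell D}=\frac{3m}{1024}.
\]

Let $B$ be the set of ports of discarded candidates. Each was in the matroid closure of $T$ when it was examined, so $B$ lies in the closure of the final $T$. Hence $B$ has rank at most $|T|$. By Menger's theorem, some set $Z$ of at most $|T|$ vertices meets every path from $A$ to $B$.

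A candidate's port lies on that candidate's chain. Thus every chain with a discarded candidate meets $Z$, and by~\eqref{eq:lp} these chains have total mass at most $|T|$. The credit $C$ of the remaining candidates, including first windows, is therefore at least $\sum_cx_c\min\{Y_c,K\}-K|T|$. With~\eqref{eq:credit}, this gives
\begin{equation}\label{eq:remaining}
\E[C]\ge mK\Bigl(\frac1{65}-\frac3{1024}\Bigr)\ge\frac{mK}{100}.
\end{equation}

\medskip\noindent\emph{Step 3: Connect the terminals.}
Compute vertex-disjoint paths from $A$ to all of $T$, and call them \emph{routes}. Each route belongs to one group, and hence to one trial. Cutting every route off after $K$ edges gives our first packing, of value
\[
\Lambda=\sum_{\text{routes }R}\min\{|R|,K\}.
\]
For each route $R$, delete some candidates of its trial. If $|R|>K$, delete its group, which has mass at most $2D\le K$. If $|R|\le K$, delete every candidate of that trial that meets $R$; these have mass at most $|R|$ by~\eqref{eq:degree}. By~\eqref{eq:trials}, the total credit deleted is at most $\ell q\Lambda$.

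Call the candidates that are left \emph{survivors}. For each trial, multiply its scale by the total mass of its survivors, and let $M$ be the largest of these products. The survivors of the $n_k$ trials at scale $k$ have total credit at most $M$. Thus $C\le qM+\ell q\Lambda$, and~\eqref{eq:remaining} gives
\begin{equation}\label{eq:either}
\E[M]+\ell\,\E[\Lambda]\ge\frac{mK}{100q}.
\end{equation}

\medskip\noindent\emph{Step 4: Select and attach survivors.}
Fix the outcome of the previous steps, and consider only a trial that attains $M$. Let $k$ be its scale. For each altruist, put the surviving first windows of its chains into one additional group, which has mass at most $1$.

Pick each survivor $S$ independently with probability $x_S/(10D)$. Keep a picked window $S$ unless
\begin{enumerate}
\item[(a)] another window of its group is picked,
\item[(b)] another picked window, or the predecessor of another picked window, meets $S$, or
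\item[(c)] $S^-$ exists and has a vertex in the predecessors of two other picked windows.
\end{enumerate}
Condition on $S$ being picked. Event (a) has probability at most $2D/(10D)=1/5$. The map from windows to their predecessors is injective and preserves mass. Hence (b) has probability at most $2d_k(S)/(10D)<1/5$, and (c) has probability less than $1/10$ by~\eqref{eq:crowd}. So $S$ is kept with probability at least $1/2$. The number $N$ of kept windows therefore has expectation at least $M/(20Dk)$. By (b), the kept windows are pairwise disjoint.

For each kept window $S$, we define a walk from $A$ to the first vertex of $S$. If $S$ is a first window, use the first edge of its chain. Otherwise, follow the route of its group to the terminal, and follow the span from there to the port of $S$. Then follow the chain of $S$ through the rest of $S^-$ to the first vertex of $S$.

Except at its final vertex, this walk avoids every kept window. Its route has length at most $K$, because $S$ survived, so the route avoids all survivors of the trial by Step 3. Its span avoids all candidates of the trial by (ii). Finally, $S^-$ avoids the other kept windows by (b), and it avoids $S$ because chains are simple.

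Every vertex lies on at most seven of the $N$ walks. Indeed, by (a) each route and each span is used at most once. A pair outside the kept windows lies on at most one route, on at most four spans, and by (c) on at most two predecessors of kept windows. An altruist lies on at most one route and on the walk of at most one first window. The first vertex of a kept window lies only on its own walk.

Let $G'$ be the union of these walks. Any vertex set meeting all paths in $G'$ from $A$ to the first vertices of kept windows meets every walk, so it has size at least $N/7$. By Menger's theorem, $G'$ contains at least $N/7$ disjoint such paths, and we find them by maximum flow.

The graph $G'$ meets the kept windows only in their first vertices, and these have no outgoing edges in $G'$. We may therefore append to each path the window at which it ends. The resulting paths are simple and vertex-disjoint, and each has at least $k$ edges. Cutting them off after $K\ge k$ edges gives our second packing. Its value is at least $kN/7$, which has expectation at least $M/(140D)=M/(280\ell)$.

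\medskip
Let $X$ be the value of the better packing. Then $\E[\Lambda]\le\E[X]$ and $\E[M]\le280\ell\,\E[X]$. By~\eqref{eq:either},
\[
\E[X]\ge\frac{mK}{28100\,\ell q}=\frac{m\sqrt K}{899200\,q}.
\]
There are $O(\sqrt K)$ trials, and each uses at most one flow computation per window. Steps 3 and 4 use one more each. Since $K<n$, the running time is polynomial.
\end{proof}

We now turn to the general rounding problem, with cycles and with chains of different lengths. The number of transplants is the special case $w_c=|c|$ of the following statement.

\begin{theorem}\label{thm:general}
Let $K\ge2$. Suppose that cycles have arbitrary nonnegative weights and that each chain $c$ has weight $u(|c|)$, where $u$ is nondecreasing and concave with $u(0)=0$. A fractional packing of value $W$ can be rounded in randomized polynomial time to a packing of expected value $\Omega\bigl(W/(L+\sqrt K\log K)\bigr)$. If the fractional packing uses no cycles, the term $L$ can be omitted.
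\end{theorem}

\begin{proof}
Scan the cycles in the support by decreasing weight, and take each one that is disjoint from those already taken. Every cycle in the support meets a taken cycle of at least its own weight. The cycles that meet a given taken cycle have total mass at most $L$. This packing thus earns at least a $1/L$ fraction of the fractional value of the cycles.

Next, shorten each chain to the largest power of $4$ that does not exceed its length. By concavity, it retains at least a quarter of its weight. Let $m_j$ be the total mass of the chains that now have length $4^j$, and apply Theorem~\ref{thm:main} to them. Since $u(t)\ge t\,u(4^j)/4^j$ for $t\le4^j$, the weight $X_j$ of the resulting packing satisfies
\[
m_j\,u(4^j)\le10^6\,2^j\log(2K)\,\E[X_j].
\]
The numbers $2^j$ with $4^j\le K$ sum to at most $2\sqrt K$. The original fractional value of the chains is therefore $O(\sqrt K\log K)\cdot\E[\max_jX_j]$. Return the best of all the packings found.
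\end{proof}

Combining rounding with pricing gives an approximation algorithm. Pricing only shorter chains trades its quality for time.

\begin{corollary}\label{cor:approx}
For each integer $h$ with $2\le h\le K$, the maximum number of transplants has a randomized $O\bigl(L+K(\log h)/\sqrt h\bigr)$-approximation, in expectation, with running time $2^{O(h)}n^{O(1)}$. In particular, $h=K$ gives ratio $O(L+\sqrt K\log K)$.
\end{corollary}

\begin{proof}
Consider the linear program whose only columns are the chains of length at most $h$. Separation for its dual asks for a chain $c$ with $|c|-\sum_{v\in c}\delta_v>0$, given dual values $\delta_v$. This is the chain pricing problem. Color coding~\cite{Alon95} finds a best weighted simple path with at most $h$ edges from a given source in time $2^{O(h)}$ times a polynomial. By the equivalence of separation and optimization~\cite{GLS88}, we obtain an optimal fractional packing with polynomial support in time $2^{O(h)}n^{O(1)}$.

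Shortening the chains of an optimal packing to length at most $h$ retains at least an $h/K$ fraction of their transplants. The fractional value is at least this large, and Theorem~\ref{thm:general} rounds it with a further loss of $O(\sqrt h\log h)$.

Separately, find a maximal family of disjoint cycles of length at most $L$ by repeated breadth-first search. If it covers $t$ vertices, then every permitted cycle meets one of them. An optimal packing thus has at most $Lt$ transplants in cycles. Return the better of the two solutions.
\end{proof}

The running time is polynomial when $K=O(\log n)$. For larger $K$, taking $h=\lceil\log n\rceil$ gives ratio $O\bigl(L+K\log\log n/\sqrt{\log n}\bigr)$ in polynomial time. We should not expect ratio $O(\sqrt K\log K)$ in time polynomial in both $K$ and $n$. Already with one altruist and no cycles allowed, clearing contains the directed longest path problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$~\cite{Bjorklund04}.

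Finally, we obtain two bounds that do not depend on the chain cap. The second concerns the failure-aware model of Dickerson \emph{et al.}~\cite{Dickerson13} with a common success probability $p\in(0,1)$. In that model, edges succeed independently, a cycle proceeds only if all its edges succeed, and a chain stops at its first failure.

\begin{corollary}\label{cor:uncapped}
For every $K$, including uncapped chains, the integrality gap is
\begin{enumerate}
\item[(a)] $O(L+n^{1/3}\log^{2/3}n)$ for the number of transplants, and
\item[(b)] $O(L+\sqrt h\log h)$, where $h=\lceil1/(1-p)\rceil$, for the expected number of transplants in the failure-aware model above.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) As in the proof of Theorem~\ref{thm:general}, cycles contribute at most $L\cdot\OPT$ to a fractional packing. Let $W\le n$ be the contribution of its chains. Every permitted chain has length at most $\OPT\le n$, so Theorem~\ref{thm:general} gives $W=O(\OPT^{3/2}\log n)$. Hence $(W/\OPT)^3=O(W\log^2n)=O(n\log^2n)$.

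(b) A chain of length $t$ has weight $u(t)=p(1-p^t)/(1-p)$, which is increasing and concave. Since $p^h\le1/e$, shortening all chains to length at most $h$ retains a $1-1/e$ fraction of their weight. Apply Theorem~\ref{thm:general} to the shortened packing. Its algorithm never returns a chain longer than the longest one it is given, so the cap $K$ is respected.
\end{proof}

\section{Conclusion \& implications}

When the objective counts transplants, the cycle-and-chain relaxation is within a factor of $O(L+\sqrt K\log K)$ of the optimum, and a fractional solution can be rounded efficiently to achieve this in expectation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, packing chains of a large fixed length is thus substantially easier to approximate than packing arbitrary sets of the same size. The argument uses no medical structure, so it applies to any barter exchange with chains.

The result also shows what is gained by solving the hard pricing problem of Plaut \emph{et al.}~\cite{Plaut16}. In a market with uncapped chains and no cycles, approximation within $n^{1-\varepsilon}$ is NP-hard. Once the relaxation is solved, polynomial work achieves $O(n^{1/3}\log^{2/3}n)$.

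We have not proved a matching lower bound, so the exponent $1/2$ may not be optimal for either the gap or the approximation ratio. Our constants are also too large to improve the known guarantees at the caps used in practice. Finally, general edge weights are not covered: for weights in $[1,\beta]$, our bounds hold with an extra factor of $\beta$.

\begin{thebibliography}{99}

\bibitem{Roth04}
A.~E. Roth, T.~S\"onmez, M.~U. \"Unver, Kidney exchange, Quarterly Journal of Economics 119 (2004).

\bibitem{Abraham07}
D.~J. Abraham, A.~Blum, T.~Sandholm, Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges, in: ACM Conference on Electronic Commerce, 2007.

\bibitem{Plaut16}
B.~Plaut, J.~P. Dickerson, T.~Sandholm, Hardness of the pricing problem for chains in barter exchanges, arXiv:1606.00117 (2016).

\bibitem{Dickerson16}
J.~P. Dickerson, D.~F. Manlove, B.~Plaut, T.~Sandholm, J.~Trimble, Position-indexed formulations for kidney exchange, in: ACM Conference on Economics and Computation, 2016. arXiv:1606.01623.

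\bibitem{Pansart22}
L.~Pansart, H.~Cambazard, N.~Catusse, Dealing with elementary paths in the kidney exchange problem, arXiv:2201.08446 (2022).

\bibitem{Biro09}
P.~Bir\'o, D.~F. Manlove, R.~Rizzi, Maximum weight cycle packing in directed graphs, with application to kidney exchange programs, Discrete Mathematics, Algorithms and Applications 1 (2009).

\bibitem{Jia17}
Z.~Jia, P.~Tang, R.~Wang, H.~Zhang, Efficient near-optimal algorithms for barter exchange, in: AAMAS, 2017.

\bibitem{Furedi93}
Z.~F\"uredi, J.~Kahn, P.~D. Seymour, On the fractional matching polytope of a hypergraph, Combinatorica 13 (1993).

\bibitem{SetPacking26}
Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662 (2026), Theorem 5.1.

\bibitem{Hazan06}
E.~Hazan, S.~Safra, O.~Schwartz, On the complexity of approximating $k$-set packing, Computational Complexity 15 (2006).

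\bibitem{Bansal12}
N.~Bansal, N.~Korula, V.~Nagarajan, A.~Srinivasan, Solving packing integer programs via randomized rounding with alterations, Theory of Computing 8 (2012).

\bibitem{Perfect68}
H.~Perfect, Applications of Menger's graph theorem, Journal of Mathematical Analysis and Applications 22 (1968).

\bibitem{Alon95}
N.~Alon, R.~Yuster, U.~Zwick, Color-coding, Journal of the ACM 42 (1995).

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{Bjorklund04}
A.~Bj\"orklund, T.~Husfeldt, S.~Khanna, Approximating longest directed paths and cycles, in: ICALP, 2004.

\bibitem{Dickerson13}
J.~P. Dickerson, A.~D. Procaccia, T.~Sandholm, Failure-aware kidney exchange, in: ACM Conference on Electronic Commerce, 2013.

\end{thebibliography}
\end{document}
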